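# On the Resolution Complexity of SAT with Many Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The community attachment model generates random $k$-SAT instances whose $n$ variables are divided into $c$ communities. Mull, Fremont and Seshia proved that such instances with $O(n)$ clauses are exponentially hard for resolution when $c=O(n^\alpha)$ with $\alpha<1/10$, and asked how many more communities can be allowed. We find the exact order. Fix $k\ge3$, assume $O(n)$ clauses, and put $\kappa=(k-2)2^k+2$. If $c=o(n^{1-1/\kappa})$, which for 3-SAT means $c=o(n^{9/10})$, then with high probability every resolution refutation has size $2^{\Omega(n/c)}$. If $c=\omega(n^{1-1/\kappa})$ and the clause density inside communities is bounded away from zero, then with high probability there is a refutation of constant size. Within the hard range we find a second transition. With high probability, a shortest refutation (if one exists) has size $2^{\Theta(n/c)}$ when this density exceeds the random $k$-SAT threshold by a constant, and size $2^{\Theta(n)}$ when it falls short by a constant.

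## 1 Introduction

Solvers based on conflict-driven clause learning (CDCL) routinely decide very large industrial SAT instances, although much smaller random instances defeat them. One proposed explanation is *community structure*. The variables of industrial instances tend to form groups joined by few clauses [4], and the strength of this effect correlates with solver runtime [20]. The *community attachment* model of Giráldez-Cru and Levy [15] makes the idea testable. It divides $n$ variables into $c$ equal communities and draws $m$ random clauses of length $k$, each lying inside a community with probability $p$.

Mull, Fremont and Seshia [19] showed that this structure need not make instances easy. For $m=O(n)$ and $c=O(n^\alpha)$ they proved a resolution lower bound of $2^{n^{\Omega(1)}}$, provided that $\alpha<1/10$ when $k=3$ and $\alpha<\frac{k-2}{4(k-1)}$ when $k\ge4$. They noted that communities of logarithmic size lead to short refutations, and posed the problem of closing the gap between $c=n^{1/10}$ and $c=n/\log n$.

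Later work has taken other directions. Barak-Pelleg, Berend and Saunders [5] studied satisfiability in a more general model, and showed that its threshold vanishes for communities of size $o(\log n/\log\log n)$. Li et al. [18] introduced hierarchical community structure and revisited the hard examples of [19] in that setting. Bläsius et al. [9] analyzed resolution in power-law and geometric models. We know of no improvement to the range of $c$ in [19]. The size–width relation [8] cannot close the gap by itself, since an unsatisfiable community has a refutation of width $n/c$, and so the relation gives nothing once $c\ge\sqrt n$.

In this paper we close the gap and determine the order of the exponent. Fix $k\ge3$ and $\varepsilon>0$, and let $m=O(n)$. Put $\kappa=(k-2)2^k+2$, let $d=pm/n$ be the clause density inside communities, and let $d_k$ be the random $k$-SAT threshold. We prove that with high probability:

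- If $c=\omega(n^{1-1/\kappa})$ and $d\ge\varepsilon$, there is a refutation of constant size (Section 3).
- If $c=o(n^{1-1/\kappa})$, every refutation has size $2^{\Omega(n/c)}$ (Section 4.3). This is tight when $d\ge d_k+\varepsilon$ (Section 3).
- If $c=o(n^{1-1/\kappa})$ and $d\le d_k-\varepsilon$, every refutation has size $2^{\Omega(n)}$ (Section 4.5).

The critical exponent $1-1/\kappa$ is $9/10$ for $k=3$ and $33/34$ for $k=4$.

The last result rests on a theorem about ordinary random $k$-SAT (Section 4.4). At any fixed density below $d_k$, except with exponentially small probability, *every* locally consistent assignment to a small constant fraction of the variables extends to a solution. The closest result we know is that of Scott and Sorkin [22]. They showed that large minimal unsatisfiable subformulas are exponentially unlikely below the smaller pure literal threshold.

Section 2 gives the background, and Section 5 discusses what the results say about community structure.

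## 2 Background

### 2.1 SAT

A *formula* is a list of clauses and a *subformula* is a sublist. We write $|G|$ for the number of clauses of $G$ and $\mathrm{var}(G)$ for its set of variables. Two clauses are adjacent if they share a variable, and this defines *connected* formulas and *components*.

We view clauses and partial assignments as sets of literals. In a union with a formula, a partial assignment stands for its unit clauses. The partial assignment falsifying a clause $C$ is written $\neg C$.

### 2.2 Resolution and CDCL

Let $\mathrm{Res}(\varphi)$ be the least number of clauses in a resolution refutation of $\varphi$, with $\mathrm{Res}(\varphi)=\infty$ if $\varphi$ is satisfiable. An unsatisfiable formula on $n$ variables has $\mathrm{Res}(\varphi)\le2^{n+1}$. On such a formula, $\mathrm{Res}(\varphi)$ bounds the runtime of CDCL from below, up to a polynomial factor [6].

We use the size–width relation of Ben-Sasson and Wigderson [8]. If every refutation of a $k$-CNF formula $\varphi$ on $n$ variables contains a clause with at least $w\ge k$ literals, then $\mathrm{Res}(\varphi)\ge2^{\Omega((w-k)^2/n)}$.

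### 2.3 Random SAT Instances

A formula from $F_k(s,j)$ consists of $j$ independent uniform clauses, each on $k$ distinct variables out of $s$. An event holds *with high probability* if its probability tends to $1$.

For every $k\ge3$ there is a constant $d_k$ such that $F_k(s,\lfloor xs\rfloor)$ is satisfiable with high probability for fixed $x<d_k$, and unsatisfiable with high probability for fixed $x>d_k$. This was proved for large $k$ by Ding, Sly and Sun [13] and for all $k$ by Carenini [11], with another proof by OpenAI [21]. Achlioptas and Vorobyev [1] determined the values, including $d_3=4.2667\ldots$

### 2.4 SAT and Community Structure

**Definition 1** ([15]). Let $c$ divide $n$, with $k\le c\le n/k$. Partition the variables into communities $S_1,\dots,S_c$ of size $s=n/c$. A clause is *internal* if its variables lie in one community, and is a *bridge clause* if they lie in $k$ different communities. A formula from $F_k(n,m,c,p)$ has $m$ independent clauses. Each is a uniform internal clause with probability $p$ and a uniform bridge clause otherwise.

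By symmetry we may fix the partition. We list the literals of each clause in uniformly random order. For a set $T$ of community indices, put $S_T=\bigcup_{i\in T}S_i$.

Throughout, $k\ge3$ and $\Delta$ are fixed, $m\le\Delta n$, and $\varphi$ is drawn from $F_k(n,m,c,p)$. The parameters $c$ and $p$ may depend on $n$. We write
$$s=n/c,\qquad d=pm/n,\qquad \kappa=(k-2)2^k+2.$$
The condition $c=o(n^{1-1/\kappa})$ is equivalent to $n=o(s^\kappa)$. The letter $K$ denotes a positive constant depending only on $k$ and $\Delta$, whose value may change between occurrences. We always take $n$ sufficiently large.

## 3 Short Refutations

We begin with two upper bounds. The first refutes a single community.

**Theorem 1.** *If $s\to\infty$ and $d\ge d_k+\varepsilon$ for a fixed $\varepsilon>0$, then $\mathrm{Res}(\varphi)\le2^{s+1}$ with high probability.*

*Proof.* The number of clauses internal to $S_1$ is binomial with mean $ds$, so with high probability it is at least $(d_k+\varepsilon/2)s$. Given their number, these clauses are independent and uniform on $s$ variables. Hence they are unsatisfiable with high probability. ∎

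The second bound explains the constant $\kappa$.

**Theorem 2.** *If $c=\omega(n^{1-1/\kappa})$ and $d\ge\varepsilon$ for a fixed $\varepsilon>0$, then $\mathrm{Res}(\varphi)<2^{k+1}$ with high probability.*

*Proof.* Call a family $(C_u)_{u\in\{0,1\}^k}$ of internal clauses, at distinct places in $\varphi$, a *tree* if the $i$th literal of $C_u$ has sign $u_i$ and its variable depends only on $u_1,\dots,u_{i-1}$. Resolving on the last positions, then on the preceding ones, and so on, refutes a tree using $2^{k+1}-1$ clauses.

Let $X$ count the trees. Fix the places and generate the clauses in lexicographic order. Of the $k2^k$ positions, $2^k-1$ may hold any variable, and the others must copy a prefix of an earlier clause. Among the copied positions, $2^k-1$ come first in their clause and are correct with probability $1/n$ each. The remaining $k2^k-2(2^k-1)=\kappa$ are correct with conditional probability at least $1/s$ each. Therefore
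$$\mathbb E X=\Omega\big((pm)^{2^k}n^{1-2^k}s^{-\kappa}\big)=\Omega(ns^{-\kappa})\to\infty.$$

Families at disjoint places are independent. All clauses of two overlapping trees begin with the same variable. So, given one tree, the expected number overlapping it is at most $\mathbb E\,(2^k+\mathrm{Bin}(m,1/n))^{2^k}=O(1)$. Thus $\mathrm{Var}\,X=O(\mathbb E X)$, and Chebyshev's inequality gives $X>0$ with high probability. ∎

## 4 Average-Case Hardness

We now prove the lower bounds, in the following steps:

1. Define locally consistent partial assignments, and show that in a sparse formula one small subformula decides local consistency.
2. Establish the sparsity properties of the random models.
3. Use a random locally consistent assignment to prove the bound $2^{\Omega(s)}$.
4. Show that below $d_k$, small locally consistent assignments to a community extend to solutions of that community.
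5. Use this extension property to prove the bound $2^{\Omega(n)}$.
6. Collect the consequences for resolution and CDCL.

### 4.1 Defining Local Consistency

Let $r=\gamma s$, where $\gamma>0$ is a constant small enough for Lemmas 3 and 4 below.

**Definition 2.** A set of literals $\sigma$ is *locally consistent* with a formula $F$ if $G\cup\sigma$ is satisfiable for every subformula $G$ of $F$ with $|G|\le r$. We write $\mathcal V(F)$ for the family of these sets.

Local consistency is preserved when we delete literals from $\sigma$ or clauses from $F$.

**Definition 3.** A formula $G$ is *tight over* a set of variables $X$ if every $Y\subseteq\mathrm{var}(G)\setminus X$ meets at least $|Y|$ clauses of $G$.

In particular, such a formula has $|\mathrm{var}(G)\setminus X|\le|G|$, and it is tight over every superset of $X$. Part (a) of the next lemma is the matching argument of Aharoni and Linial [2].

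**Lemma 1.**

*(a) Let $G$ be minimal such that $G\cup\Gamma$ is unsatisfiable. Then every nonempty $Y\subseteq\mathrm{var}(G)$ meets more than $|Y|$ clauses of $G\cup\Gamma$. Hence $G$ is tight over $X$ whenever at most one clause of $\Gamma$ has a variable outside $X$.*

*(b) If $G_1$ is tight over $X$ and $G_2$ is tight over $X\cup\mathrm{var}(G_1)$, then $G_1\cup G_2$ is tight over $X$.*

*Proof.* (a) Let $Y$ be a minimal counterexample and $N$ the set of clauses meeting it, so that $|N|\le|Y|$. Suppose some $N'\subseteq N$ meets $Y$ in a set $Y'$ with $|Y'|<|N'|$. Then $Y\setminus Y'$ is a nonempty proper subset of $Y$ meeting at most $|N|-|N'|<|Y\setminus Y'|$ clauses, contrary to minimality.

By Hall's theorem, then, $N$ can be matched into $Y$, so some assignment to $Y$ satisfies $N$. The other clauses avoid $Y$, and they are satisfiable because $N$ contains a clause of $G$. Thus $G\cup\Gamma$ is satisfiable, a contradiction.

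(b) Given $Y$, apply the tightness of $G_1$ to $Y\cap\mathrm{var}(G_1)$ and that of $G_2$ to the rest of $Y$. No clause meeting the rest belongs to $G_1$. ∎

If $\Gamma$ in (a) is a partial assignment, then $G$ is also connected, since otherwise solutions for its components could be combined.

**Definition 4.** A formula is *$h$-sparse* if every subformula $G$ with $h<|G|\le2r$ has at least $\frac32|G|$ variables. The *closure* $\mathrm{cl}(X)$ of a set of variables $X$ is the union of all subformulas that are tight over $X$ and have at most $r$ clauses.

This is a variant of the closure operations used for expanders, as in [3].

**Lemma 2.** *In an $h$-sparse formula, if $\max(h,2|X|)\le r$, then $\mathrm{cl}(X)$ is tight over $X$ and has at most $\max(h,2|X|)$ clauses.*

*Proof.* If $G$ is tight over $X$ and $h<|G|\le2r$, then $\frac32|G|\le|G|+|X|$. So a tight subformula with at most $2r$ clauses has at most $\max(h,2|X|)\le r$ clauses. Now form the union one subformula at a time, using Lemma 1(b). ∎

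### 4.2 Counting Subformulas

We need three first-moment estimates in the tradition of Chvátal and Szemerédi [12]. Their proofs are in Appendix A. The first concerns a single community.

**Lemma 3.** *Let $\gamma$ be small enough and $s$ large. Consider independent uniform clauses on $s$ variables, whose number is either fixed and at most $d_ks$, or Poisson with mean at most $d_ks$. For every $h\ge0$, this formula fails to be $h$-sparse with probability at most $2^{-h}/3$.*

The whole formula $\varphi$ may contain many small dense pieces, so for it we count connected subformulas only.

**Lemma 4.** *If $n=o(s^\kappa)$ and $\gamma$ is small enough, then with high probability:*

*(a) every subformula of $\varphi$ with at most $r$ clauses is satisfiable;*

*(b) for each $g$ with $r/2<g\le5kr$, there are at most $K^g$ connected subformulas with $g$ clauses, and each has at least $\frac32g$ variables.*

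The third estimate handles larger subformulas that are spread thinly outside a few communities.

**Lemma 5.** *Suppose $n=o(s^\kappa)$ and $\theta>0$ is a small enough constant. With high probability there are no set $T$ and subformula $G$ of $\varphi$, having $g\ge\sqrt s$ clauses of which $t$ are bridge clauses, such that the following all hold for $U=\mathrm{var}(G)\setminus S_T$:*

*(i) no internal clause of $G$ lies in $S_T$, and either $G$ is connected or every component of $G$ meets $S_T$;*

*(ii) $|U|\le\frac76g$ and $\theta|S_T|\le(k+1)t$;*

*(iii) $|U\cap S_i|\le4\theta s$ for every $i$, and $|U|+|S_T|\le\theta^2n$.*

### 4.3 Proving a Lower Bound in the Community Size

Our first lower bound combines bottleneck counting [16], random restrictions [7], and the usual subadditive measure on clauses [8]. A uniform restriction of constant density would falsify some clause, so we draw the restriction from $\mathcal V(\varphi)$ instead.

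**Theorem 3.** *If $c=o(n^{1-1/\kappa})$, then $\mathrm{Res}(\varphi)\ge2^{\Omega(n/c)}$ with high probability.*

*Proof.* Assume the conclusions of Lemma 4, and let $\Pi$ be a refutation of $\varphi$. The family $\mathcal V=\mathcal V(\varphi)$ contains $\emptyset$. Draw $\rho\in\mathcal V$ with probability proportional to $\tau^{|\rho|}$, where $\tau\in(0,1)$ is a small constant. Since $\mathcal V$ is closed under subsets, $\Pr[A\subseteq\rho]\le\tau^{|A|}$ for every set of literals $A$.

Call $\rho$ *spread* if every connected subformula $G$ with $r/2<|G|\le5kr$ satisfies
$$|\mathrm{var}(G)\setminus\mathrm{var}(\rho)|\ge\tfrac43|G|.\tag{1}$$
A violation requires $\rho$ to assign more than $|G|/6$ variables of $G$. By Lemma 4(b), this has probability at most $\sum_{g>r/2}K^g4^{kg}\tau^{g/6}$, which is at most $1/2$ for small $\tau$.

Fix a spread $\rho$. Let $\mu(C)$ be the least size of a subformula $G$ such that $G\cup\rho$ implies $C$. This measure is at most $1$ on clauses of $\varphi$, is subadditive under resolution, and exceeds $r$ on the empty clause. So the first clause $C=C_\rho$ of $\Pi$ with $\mu(C)>r/2$ has $\mu(C)\le r$.

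Since $\mu(C)>0$, the clause $C$ is not a tautology and $C\cap\rho=\emptyset$. A subformula $G$ attaining $\mu(C)$ is connected and tight over $\mathrm{var}(\rho)\cup\mathrm{var}(C)$.

*Claim.* Suppose $A\subseteq C$, $|A|\le r/12$, and $\sigma=\rho\cup A\in\mathcal V$. Then $L=\{\ell\in C\setminus A:\sigma\cup\{\ell\}\in\mathcal V\}$ has more than $r/12$ elements.

Consider the literals $\ell\in C\setminus L$ whose variable lies in $\mathrm{var}(G)\setminus\mathrm{var}(\sigma)$. Each has a minimal subformula $G_\ell$, with at most $r$ clauses, that contradicts $\sigma\cup\{\ell\}$. This subformula is connected and tight over $\mathrm{var}(\sigma)$. It contains the variable of $\ell$, because $\sigma\in\mathcal V$. Hence any union $G'$ of the $G_\ell$ is tight over $\mathrm{var}(\sigma)$, and $G^*=G\cup G'$ is connected.

If the union of all the $G_\ell$ had more than $4kr$ clauses, some partial union would satisfy $4kr<|G'|\le(4k+1)r$. Then $|G^*|\le5kr$ and
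$$|\mathrm{var}(G^*)\setminus\mathrm{var}(\rho)|\le|G'|+|A|+kr<\tfrac43|G^*|,$$
contradicting (1).

So (1) applies to $G^*$ when $G'$ is the full union. Every variable shared by $C$ and $G$ now lies in $\mathrm{var}(\sigma)\cup\mathrm{var}(L)\cup\mathrm{var}(G')$. By Lemma 1(b), $G^*$ is tight over $\mathrm{var}(\sigma)\cup\mathrm{var}(L)$. Thus $\frac43|G^*|\le|G^*|+|A|+|L|$, and the claim follows from $|G^*|>r/2$.

Let $j=\lfloor\tau r/24\rfloor$. By the claim, at least $(r/12)^j/j!\ge(2/\tau)^j$ sets $A\subseteq C$ of size $j$ satisfy $\rho\cup A\in\mathcal V$. Together these extensions have at least $2^j$ times the probability of $\rho$. Given $C$, each extension determines $\rho$ by deleting the literals of $C$. Therefore, for every fixed $C$,
$$\Pr[\rho\text{ is spread and }C_\rho=C]\le2^{-j}.$$
Summing over $C\in\Pi$ gives $|\Pi|\ge2^{j-1}=2^{\Omega(s)}$. ∎

### 4.4 Extending Locally Consistent Assignments

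This section concerns uniform random formulas on $s$ variables. We borrow two observations used in the recent work on the threshold [11, 21]; see the exposition in [14]. A new clause destroys satisfiability exactly when all its literals are already forced false. Also, a variable can be forced only through its own clauses, which act as random clauses of length $k-1$.

In [21] these observations bound the variance of the time at which satisfiability is lost. We need an exponential tail bound, and for that we must separate out the failures caused by small subformulas.

Fix $0<d_0<d_1<d_k$ and put $M=d_1s$. Let uniform clauses arrive as a rate-one Poisson process $\Phi$ on $[0,M]$. An arrival is a pair $z=(C_z,t_z)$, and $dz$ denotes the intensity measure, of total mass $M$. Let $\Phi_t$ be the formula at time $t$, and identify $\Phi$ with $\Phi_M$.

We use two facts about Poisson processes. The Mecke formula [17] states that for $f\ge0$,
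$$\mathbb E\sum_{z\in\Phi}f(\Phi-z,z)=\mathbb E\int f(\Phi,z)\,dz.$$
Wu's inequality [23] states that for bounded $Z>0$,
$$\mathrm{Ent}(Z):=\mathbb E[Z\log Z]-\mathbb EZ\log\mathbb EZ\le\mathbb E\int\psi\big(Z(\Phi),Z(\Phi+z)\big)\,dz,\tag{2}$$
where $\psi(u,v)=v\log(v/u)-v+u$. Since $\psi(u+x,v+x)\le\psi(u,v)$ for $x>0$, it extends to $Z\ge0$ with $\psi(0,0)=0$.

**Definition 5.** Let $\sigma\in\mathcal V(\Phi)$. Let $H=H(\Phi,\sigma)$ be the first time at which $\Phi_t\cup\sigma$ is unsatisfiable, or $M$ if there is none. For $t<H$:

- A literal $\ell$ is *fatal at $t$* if $\Phi_t\cup\sigma\cup\{\ell\}$ is unsatisfiable. It is *blocked* if $\sigma\cup\{\ell\}\notin\mathcal V(\Phi)$.
- $\alpha_t$ is the fraction of the $2s$ literals that are fatal at $t$, and $\beta_t$ is the fraction that are fatal at $t$ but not blocked.
- A clause $C$ *kills at $t$* if all its literals are fatal at $t$ and $\sigma\in\mathcal V(\Phi+C)$. The fraction of clauses that kill at $t$ is $q_t$.

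Note that $\alpha_t$ is nondecreasing in $t$. Note also that blocking refers to the final formula $\Phi$.

Put $\nu=1/(10k^2)$, and let $\lambda_0>0$ be a sufficiently small constant. For $1/s\le\lambda\le\lambda_0$ define
$$\delta=\lambda^{1+\nu},\qquad\eta=\lambda^{1-\nu},\qquad w(t)=e^{\lambda(M-t)},$$
$$\langle f\rangle=\mathbb E\sum_{\sigma\in\mathcal V(\Phi)}\delta^{|\sigma|}f(\Phi,\sigma),\qquad W=\langle w(H)\rangle,\qquad B=\Big\langle\int_0^Hw(t)\beta_t\,dt\Big\rangle.$$
Our goal is to show that $\log W$ is small compared with $\lambda s$. All estimates are uniform in $\lambda$.

By Lemma 1(a), a $0$-sparse formula has $\emptyset\in\mathcal V$. So $W\ge2/3$ by Lemma 3.

Call the pair $(\Phi,\sigma)$ *good* if $\Phi$ is $\eta s$-sparse and $|\sigma|\le\eta s$, and *bad* otherwise. Then
$$\langle\mathbf 1_{\rm bad}\rangle\le2^{-\eta s}\big((1+\delta)^{2s}+(1+2\delta)^{2s}\big).$$
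Since $\eta/\lambda=\lambda^{-\nu}$ is large and $\eta s\ge s^\nu$, we get $e^{\lambda M}\langle\mathbf 1_{\rm bad}\rangle\le s^{-\omega(1)}W$. Every quantity averaged below is at most $s^{O(1)}e^{\lambda M}$, and every bound we prove is at least $s^{-O(1)}W$. We therefore call the contribution of bad pairs *negligible* and absorb it into $K$.

**Lemma 6.** *Let $(\Phi,\sigma)$ be good, let $t<H$, and let $C$ be a uniform clause.*

*(a) $\sigma\notin\mathcal V(\Phi+C)$ if and only if every literal of $C$ is blocked. This has probability at most $K\eta^k\le K\lambda^2$.*

*(b) $q_t\le K\beta_t\alpha_t^{k-1}$. For $\ell\in\sigma$, the probability that $C$ kills at $t$, given $\neg\ell\in C$, is at most $K\beta_t\alpha_t^{k-2}$.*

*(c) If $\alpha_t>b\ge\lambda^{1/10}$, then $q_t\ge b^k/K$.*

*Proof.* Let $G=\mathrm{cl}(\mathrm{var}(\sigma))$. By Lemma 2, $|G|\le2\eta s\le r-1$, so $G\cup\sigma$ is satisfiable. By Lemma 1(a), a literal is blocked exactly when it contradicts $G\cup\sigma$. Hence at most $|\mathrm{var}(G\cup\sigma)|\le3\eta s$ literals are blocked.

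If all literals of $C$ are blocked, then $G+C$ contradicts $\sigma$. Conversely, if a subformula $G'+C$ with at most $r$ clauses contradicts $\sigma$, then $G'$ blocks every literal of $C$. This proves (a), because any given tuple of literals has probability at most $K(2s)^{-k}$.

So $C$ kills exactly when all its literals are fatal and at least one is not blocked. This gives (b), since $\neg\ell$ is blocked for $\ell\in\sigma$.

Finally, fatal literals have distinct variables, so
$$q_t\ge\binom{2\alpha_ts}{k}\Big/\Big(2^k\binom sk\Big)-K\eta^k.$$
As $bs\ge s^{9/10}$ and $\eta/b\le\lambda^{4/5}$, part (c) follows. ∎

Once many literals are fatal, the formula does not stay satisfiable for long. To express this, put
$$J_i(b)=\Big\langle\int_0^Hw(t)\,\mathbf 1[\alpha_t>b]\,(H-t)^i\,dt\Big\rangle,\qquad i=0,1.$$

**Lemma 7.** *If $b\ge\lambda^{1/10}$, then $J_0(b)\le Kb^{-k}W$ and $J_1(b)\le Kb^{-2k}W$.*

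*Proof.* Let $f(t)\ge0$ be determined by $\sigma$ and the arrivals strictly before $t$, and suppose it vanishes unless $\alpha_{t-}>b$. Applying the Mecke formula to the arrival at time $H$ gives
$$\langle f(H)\rangle\ge\Big\langle\int_0^Hf(t)q_t\,dt\Big\rangle.$$
By Lemma 6(c), $\langle\int_0^Hf(t)\,dt\rangle\le Kb^{-k}\langle f(H)\rangle$ up to a negligible term.

Taking $f(t)=w(t)\mathbf 1[\alpha_{t-}>b]$ bounds $J_0(b)$. Taking $f(t)=\int_0^tw(u)\mathbf 1[\alpha_u>b]\,du$ bounds $J_1(b)$, because then $\langle f(H)\rangle=J_0(b)$ and $\langle\int_0^Hf(t)\,dt\rangle=J_1(b)$. ∎

Next we bound $B$ in terms of itself. Here it is essential that $k\ge3$.

**Lemma 8.** $B\le\lambda^{-4k\nu}W$.

*Proof.* Fix $t<M$, a partial assignment $\sigma$, and a literal $\ell$ on an unassigned variable. Put $\sigma'=\sigma\cup\{\ell\}$. Let $E$ be the event that $\sigma'\in\mathcal V(\Phi)$, that $\Phi_t\cup\sigma$ is satisfiable, and that $\Phi_t\cup\sigma'$ is not. Then
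$$B=\int_0^Mw(t)\sum_{\sigma,\ell}\frac{\delta^{|\sigma|}}{2s}\Pr[E]\,dt.$$

On $E$, deleting the clauses containing $\neg\ell$ makes $\Phi_t\cup\sigma'$ satisfiable. Restore them in order of arrival, and let $z$ be the first that destroys satisfiability. Let $\Phi^z$ be $\Phi$ without the arrivals during $[t_z,t]$ that contain $\neg\ell$. For the pair $(\Phi^z,\sigma')$, we have $t<H$ and $C_z$ kills at $t$.

We bound the expected number of such $z$ by the Mecke formula. The set of $z$ with $\neg\ell\in C_z$ has measure $kd_1/2$. For fixed $z$, the process $\Phi^z$ is distributed as $\Phi$ conditioned on having no arrivals in the deleted region, an event of probability at least $e^{-kd_1/2}$. So Lemma 6(b) gives
$$\Pr[E]\le K\,\mathbb E\Big[\mathbf 1[\sigma'\in\mathcal V(\Phi),\ t<H]\,\big(\beta_t\alpha_t^{k-2}+\mathbf 1_{\rm bad}\big)\Big],$$
where the quantities on the right refer to $(\Phi,\sigma')$.

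Each $\sigma'$ comes from $|\sigma'|$ pairs $(\sigma,\ell)$. Hence, up to a negligible term,
$$B\le K\Big\langle\frac{|\sigma|}{\delta s}\int_0^Hw(t)\beta_t\alpha_t^{k-2}\,dt\Big\rangle.$$
For good pairs, $|\sigma|/(\delta s)\le\lambda^{-2\nu}$. Split the integral according to whether $\alpha_t$ exceeds $b=\lambda^{3\nu}$. Lemma 7 yields
$$B\le K\lambda^{-2\nu}\big(bB+b^{-k}W\big)=K\lambda^\nu B+K\lambda^{-(3k+2)\nu}W.$$
Since $B$ is finite, $3k+2<4k$, and $\lambda_0$ is small, the lemma follows. ∎

Now let $Z(\Phi)=\sum_{\sigma\in\mathcal V(\Phi)}\delta^{|\sigma|}w(H)$, so that $\mathbb EZ=W$. The sum over $\sigma$ limits the effect of any single clause on $Z$, because a clause is weaker than each of its literals.

**Lemma 9.** $\mathrm{Ent}(Z)\le Ks\lambda^{1+\nu}\log(1/\lambda)\,W$.

*Proof.* Fix $\Phi$ and $z$. Write $u=Z(\Phi)=\sum u_\sigma$ and $v=Z(\Phi+z)=\sum v_\sigma$. Both sums run over $\mathcal V(\Phi)$, with $v_\sigma=0$ if $\sigma\notin\mathcal V(\Phi+z)$. We always have $v\le e^{\lambda M}u$, so we may assume $u>0$. Let $v'$ be the part of $v$ coming from bad pairs $(\Phi,\sigma)$.

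Suppose $(\Phi,\sigma)$ is good and $v_\sigma>0$. By Lemma 6(a), some $\ell\in C_z$ is not blocked. Then $H(\Phi,\sigma\cup\{\ell\})\le H(\Phi+z,\sigma)$, so $v_\sigma\le u_{\sigma\cup\{\ell\}}/\delta$. Each set $\sigma\cup\{\ell\}$ arises from at most $k+1$ choices of $\sigma$. Thus $v-v'\le(k+1)u/\delta$.

If $v'>u$, then $\psi(u,v)\le v\log(v/u)\le(k+2)\lambda Mv'/\delta$, which contributes negligibly to (2). Otherwise $v/u\le(k+2)/\delta$. We then use the elementary inequality
$$\psi(u,v)\le K\big(1+\log^+(v/u)\big)(\sqrt v-\sqrt u)^2$$
and the triangle inequality in $\ell^2$. Up to a negligible term, (2) becomes
$$\mathrm{Ent}(Z)\le K\log(1/\lambda)\;\mathbb E\int\sum_\sigma(\sqrt{v_\sigma}-\sqrt{u_\sigma})^2\,dz.\tag{3}$$

By Lemma 6(a), the terms with $v_\sigma=0$ contribute at most $Ks\lambda^2W$ to the expectation in (3).

For any other term, put $H'=H(\Phi+z,\sigma)\le H$. The clause $C_z$ kills at every $t\in[H',H)$, and
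$$\big(\sqrt{w(H')}-\sqrt{w(H)}\big)^2=\lambda\int_{H'}^Hw(t)\big(1-e^{-\lambda(H-t)/2}\big)\,dt.$$
These terms therefore contribute at most
$$M\lambda\Big\langle\int_0^Hw(t)\min\{1,\lambda(H-t)\}\,q_t\,dt\Big\rangle.$$
Split according to whether $\alpha_t$ exceeds $b=\lambda^{3k\nu}\ge\lambda^{1/10}$. By Lemmas 6(b), 7 and 8, this is at most
$$Ks\lambda\big(b^{k-1}B+\lambda b^{-2k}W\big)\le Ks\lambda\big(\lambda^{2k\nu}+\lambda^{2/5}\big)W.$$
Substituting both contributions into (3) completes the proof. ∎

We now integrate over $\lambda$, following Herbst's argument [10].

**Lemma 10.** *As $s\to\infty$, $\log W\le\big(K\lambda^{\nu/2}+o(1)\big)\lambda s$.*

*Proof.* For a literal $\ell$ that is not blocked,
$$w\big(H(\Phi,\sigma\cup\{\ell\})\big)=w(H)+\lambda\int_0^Hw(t)\mathbf 1[\ell\text{ is fatal at }t]\,dt.$$
Summing over $\sigma$ and $\ell$ and using Lemma 8 gives
$$\langle|\sigma|w(H)\rangle\le2\delta s(W+\lambda B)\le4\delta sW.$$

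Regard $W$ as a function of $\lambda$, remembering that $\delta=\lambda^{1+\nu}$. Then
$$\lambda W'=\big\langle w(H)\big(\lambda(M-H)+(1+\nu)|\sigma|\big)\big\rangle.$$
From $Z\ge\delta^{|\sigma|}w(H)$ we get $\lambda(M-H)\le\log Z+|\sigma|\log(1/\delta)$. So by Lemma 9,
$$\lambda W'-W\log W\le\mathrm{Ent}(Z)+4\delta s\big(2+\log(1/\delta)\big)W\le Ks\lambda^{1+\nu/2}W.$$
Equivalently, $(\lambda^{-1}\log W)'\le Ks\lambda^{\nu/2-1}$.

At $\lambda=1/s$ we have $\delta s=s^{-\nu}$. Separating the term $\sigma=\emptyset$ and using $d_1<d_k$, we find
$$W(1/s)\le1+e^{d_1}\Pr[\Phi\text{ is unsatisfiable}]+e^{d_1}\big((1+\delta)^{2s}-1\big)=1+o(1).$$
Integrating from $1/s$ to $\lambda$ proves the lemma. ∎

**Theorem 4.** *Fix $k\ge3$, $0<d_0<d_k$, and a sufficiently small $\gamma>0$. There is $\theta>0$ such that the following holds for all large $s$ and all $j\le d_0s$. With probability at least $1-e^{-\theta s}$ over $F$ drawn from $F_k(s,j)$, every $\sigma\in\mathcal V(F)$ with $|\sigma|\le\theta s$ extends to a satisfying assignment of $F$.*

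*Proof.* Take $\lambda$ constant and $\theta\le\eta$. Let $\pi$ be the probability that $\Phi_j$ has a counterexample $\sigma$. When it does, fix one and reveal the later arrivals.

While the current formula is $\eta s$-sparse and locally consistent with $\sigma$, Lemma 6(a) applies to it. So arrivals that destroy local consistency come at rate at most $K\lambda^2$. Hence with conditional probability at least $e^{-K\lambda^2s}$, either $\sigma\in\mathcal V(\Phi)$ or $\Phi$ is not $\eta s$-sparse. In the first case $H(\Phi,\sigma)\le d_0s$. By Lemma 3,
$$W\ge\delta^{\theta s}e^{\lambda(d_1-d_0)s}\big(\pi e^{-K\lambda^2s}-2^{-\eta s}\big).$$
With Lemma 10, this gives
$$\pi\le e^{K\lambda^2s}\Big(2^{-\eta s}+\delta^{-\theta s}e^{-\lambda s(d_1-d_0-K\lambda^{\nu/2}-o(1))}\Big).$$
Choosing first $\lambda$ and then $\theta$ small enough, we obtain $\pi\le e^{-2\theta s}$.

The formula $\Phi_j$ has exactly $j$ clauses with probability $\Omega(s^{-1/2})$. Conditioned on this event it is distributed as $F_k(s,j)$, and the theorem follows. ∎

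### 4.5 Proving a Lower Bound in the Number of Variables

Theorem 4 lets us replace a community by a small part of it whenever few of its variables interact with the rest of a derivation.

**Theorem 5.** *If $c=o(n^{1-1/\kappa})$ and $d\le d_k-\varepsilon$ for a fixed $\varepsilon>0$, then $\mathrm{Res}(\varphi)\ge2^{\Omega(n)}$ with high probability.*

*Proof.* Let $\varphi_i$ consist of the clauses internal to $S_i$. By the Chernoff bound, $|\varphi_i|\le(d_k-\varepsilon/2)s$ except with probability $e^{-\Omega(s)}$. There are at most $s^\kappa$ communities. So with high probability every $\varphi_i$ is $\sqrt s$-sparse and has the extension property of Theorem 4.

Decrease $\theta$ so that $\theta\le\gamma/2$ and Lemma 5 applies. Assume the conclusions of Lemmas 4 and 5, and assume $\varphi$ is unsatisfiable. Put $\zeta=\theta^3/(5(k+1))$. Let $\mu(C)$ be the least number of bridge clauses of $\varphi$ that imply $C$ together with all the internal clauses.

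*Claim.* Let $t=\mu(C)\le\zeta n$, and suppose that $C$ is empty or $t\ge\sqrt s$. Then $|C|>t/6$.

Suppose instead that $|C|\le t/6$. Let $D$ be a set of $t$ bridge clauses attaining $\mu(C)$, and put
$$X=\mathrm{var}(D)\cup\mathrm{var}(C),\qquad X_i=X\cap S_i,\qquad T=\{i:|X_i|>\theta s\}.$$
Then $\theta|S_T|\le|X|\le(k+1)t$.

For $i\notin T$, let $G_i$ be the closure of $X_i$ in $\varphi_i$. By Lemma 1(a), any assignment to $X_i$ consistent with $G_i$ lies in $\mathcal V(\varphi_i)$, and so extends to a solution of $\varphi_i$. Put $\Gamma=\neg C\cup\bigcup_{i\in T}\varphi_i$. Then
$$\Gamma\cup D\cup\bigcup_{i\notin T}G_i$$
is unsatisfiable. Indeed, a solution could be changed outside $X\cup S_T$ to satisfy all internal clauses, while still satisfying $D$ and falsifying $C$.

Choose a minimal $G\subseteq D\cup\bigcup_{i\notin T}G_i$ with $G\cup\Gamma$ unsatisfiable. Put $g=|G|$ and $U=\mathrm{var}(G)\setminus S_T$. By the minimality of $t$, we have $D\subseteq G$. If $g<\sqrt s$, then $t<\sqrt s$, so $C$ and $T$ are empty and $G$ contradicts Lemma 4(a). Hence $g\ge\sqrt s$. We now check the conditions of Lemma 5.

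(i) By construction, no internal clause of $G$ lies in $S_T$. Suppose a component $G_0\ne G$ avoids $S_T$. By minimality, $G_0\cup\Gamma$ and $(G\setminus G_0)\cup\Gamma$ are both satisfiable. Using the first solution on $\mathrm{var}(G_0)$ and the second elsewhere satisfies $G\cup\Gamma$, which is impossible.

(ii) By Lemma 1(a), $G$ is tight over $\mathrm{var}(C)\cup S_T$. So $|U|\le g+|C|\le\frac76g$. The bound on $|S_T|$ was shown above.

(iii) By Lemma 2, $|U\cap S_i|\le|X_i|+|G_i|\le3|X_i|+\sqrt s\le4\theta s$ for $i\notin T$. Also,
$$|U|+|S_T|\le3|X|+c\sqrt s+|X|/\theta\le\tfrac45\theta^2n+o(n)\le\theta^2n.$$

This contradicts Lemma 5 and proves the claim.

By the claim, the empty clause has $\mu>\zeta n$. The measure $\mu$ is subadditive and at most $1$ on clauses of $\varphi$. So every refutation contains a clause with $\zeta n/2<\mu(C)\le\zeta n$, and by the claim this clause has more than $\zeta n/12$ literals. The size–width relation gives $\mathrm{Res}(\varphi)\ge2^{\Omega(n)}$. ∎

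### 4.6 Deducing Tight Bounds and CDCL Runtime

We can now state our main result in full.

**Theorem 6.** *Fix $k\ge3$ and $\varepsilon>0$, and let $m=O(n)$, $d=pm/n$ and $\kappa=(k-2)2^k+2$. For $\varphi$ drawn from $F_k(n,m,c,p)$, each of the following holds with high probability.*

1. *If $c=o(n^{1-1/\kappa})$, then $\mathrm{Res}(\varphi)\ge2^{\Omega(n/c)}$.*
2. *If $c=o(n^{1-1/\kappa})$ and $d\ge d_k+\varepsilon$, then $\mathrm{Res}(\varphi)=2^{\Theta(n/c)}$.*
3. *If $c=o(n^{1-1/\kappa})$ and $d\le d_k-\varepsilon$, then $\varphi$ is satisfiable or $\mathrm{Res}(\varphi)=2^{\Theta(n)}$.*
4. *If $c=\omega(n^{1-1/\kappa})$ and $d\ge\varepsilon$, then $\mathrm{Res}(\varphi)<2^{k+1}$.*

*When $\varphi$ is unsatisfiable, the lower bounds in 1–3 also hold for the runtime of CDCL.*

*Proof.* Combine Theorems 1, 2, 3 and 5 with the general upper bound $2^{n+1}$. In cases 1–3 we have $n/c\ge n^{1/\kappa}$, so the polynomial loss in passing to CDCL is absorbed by the exponent. ∎

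*Remark.* These statements remain true after conditioning on unsatisfiability whenever that event has probability bounded away from zero. The expected number of solutions is $2^n(1-2^{-k})^m$. So $\varphi$ is unsatisfiable with high probability if $m\ge2^kn\ln2$, and for $k=3$ already if $m\ge5.2n$.

## 5 Discussion

In the experiments of [19], runtime depended far more on community size than on the total number of variables. Those experiments used $k=3$, $m=5n$ and $p=0.9$, so that $d=4.5>d_3$. Theorem 6 shows that at these parameters the logarithm of the shortest refutation size is asymptotically of the order of the community size.

The theorem also shows that this benefit depends on the individual communities being unsatisfiable. Take $k=3$, $m=5.2n$ and $c=o(n^{9/10})$. At $p=0.9$ the shortest refutation has size $2^{\Theta(n/c)}$. At $p=0.8$ we have $d=4.16<d_3$, and the size is $2^{\Theta(n)}$, as for uniform random 3-SAT. Both families are highly modular when $c$ is large, since the expected modularity is at least $p-1/c$ [15].

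Our results are asymptotic, and we have not tried to optimize the constants in the exponents. The upper bounds concern the existence of refutations and do not say that a particular solver finds them. We have not determined the complexity when $c=\Theta(n^{1-1/\kappa})$, and when $d\to d_k$ we prove only the lower bound $2^{\Omega(n/c)}$. It would be interesting to learn how the exponent moves from $n/c$ to $n$ in that window, and to extend the analysis to superlinear numbers of clauses.

## A Deferred Proofs

*Proof of Lemma 3.* Let $1\le g\le2r$ and $v=\lfloor3g/2\rfloor$. In either model, the expected number of $g$-clause subformulas on at most $v$ variables is at most
$$\binom sv\frac{(d_ks)^g}{g!}\Big(\frac vs\Big)^{kg}\le\big(K(g/s)^{k-5/2}\big)^g\le8^{-g}$$
for small $\gamma$. Finally, $\sum_{g>h}8^{-g}\le2^{-h}\sum_{g\ge1}4^{-g}=2^{-h}/3$. ∎

Lemmas 4 and 5 use the same exploration. Let $R$ be a set of variables meeting every component of a $g$-clause subformula $G$. We list the clauses of $G$, giving each one an *anchor* variable, as follows.

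1. List the clauses meeting $R$, each anchored in $R$, sorted by anchor.
2. Process the variables outside $R$ in order of first appearance. For each one, append the unlisted clauses containing it, with that variable as anchor.

Read the clauses in this order, each starting from its anchor. A position other than the anchor is a *repeat* if its variable lies in $R$ or has been read before. The number of repeats is
$$\xi=(k-1)g-|\mathrm{var}(G)\setminus R|.$$

The *pattern* of $G$ records the anchors, their positions within the clauses, which clauses are bridge clauses, and which positions are repeats. Anchors outside $R$ are recorded by rank of first appearance, so they form a nondecreasing sequence in $\{1,\dots,kg\}$. Once the multiset of anchors in $R$ is chosen, there are therefore at most $K^g$ patterns.

Fix a pattern and one of the at most $m^g$ sequences of distinct places in $\varphi$, and generate the clauses at these places in order. Each anchor is correct with conditional probability $1/n$, and $(m/n)^g\le\Delta^g$. Given the past, every other position is uniform on at least $s-k+1\ge s/k$ variables in an internal clause. In a bridge clause it is uniform on at least $(c-k+1)s\ge n/k$ variables. It remains in each case to bound the probability of the repeats.

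*Proof of Lemma 4.* For connected $G$, let $R$ be a single variable of $G$, chosen in at most $n$ ways. Each repeat has conditional probability at most $k^2g/s$. So the expected number of connected subformulas with $g$ clauses and $v$ variables is at most
$$nK^g(g/s)^{(k-1)g+1-v}.\tag{4}$$

A minimal unsatisfiable subformula is connected and has $v\le g-1$ by Lemma 1(a). It also has $g\ge2^k$, since each clause excludes a $2^{-k}$ fraction of assignments. The exponent in (4) is then at least $(k-2)g+2\ge\kappa+g-2^k$. For small $\gamma$, the probability that (a) fails is at most
$$ns^{-\kappa}\sum_{g\ge2^k}K^gg^\kappa\gamma^{g-2^k}=O(ns^{-\kappa})=o(1).$$

For (b), note that $\log n=O(\log s)$. If $v<\frac32g$, the exponent in (4) is at least $g/2$, and $\sum_{g>r/2}nK^g(5k\gamma)^{g/2}=o(1)$ for small $\gamma$. Summing (4) over all $v$ gives at most $nK^g$. By Markov's inequality, the number of connected subformulas exceeds $(4K)^g$ for some $g$ in the range with probability at most $\sum_{g>r/2}n4^{-g}=o(1)$. ∎

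*Proof of Lemma 5.* Fix $g$, $t$, $T$ and a variable $x$. We count the subformulas $G$ that contain $x$ and satisfy (i)–(iii), exploring from $R=S_T\cup\{x\}$.

Only bridge clauses can be anchored in $S_T$. So by (ii), the multiset of anchors in $R$ can be chosen in at most
$$(g+1)\binom{|S_T|+t}{t}\le K^g\theta^{-t}$$
ways.

Abandon the exploration as soon as an internal clause is anchored in $S_T$, or $R$ and the variables read so far violate (iii). Until then, a repeat has conditional probability at most $4k\theta$ in an internal clause and at most $k\theta^2$ in a bridge clause.

Let $\xi'$ be the number of repeats in bridge clauses. We have $\xi\ge2g-|U|$ and $\xi'\ge\max(0,2t-|U|)\ge t-|U|/2$. So only patterns with
$$\xi+\xi'-t\ge2g-\tfrac32|U|\ge g/4$$
can occur. The expected number of subformulas is therefore at most $K^g\theta^{g/4}$.

For a given $g\ge\sqrt s$, the number of choices of $(t,T,x)$ is at most
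$$(g+1)\,n\,(c+1)^{(k+1)g/(\theta s)}\le2^g,$$
because $\log n=O(\log s)$. For small $\theta$, the sum $\sum_{g\ge\sqrt s}(2K\theta^{1/4})^g$ tends to zero. ∎
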